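\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{Tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\NC}{\mathcal{NC}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathbf{i}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{hyp}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\begin{document}

\title[A short proof of the heavy-tailed conjugate kernel law]{A short proof of the global law for conjugate kernel matrices with heavy-tailed weights}
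\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60B20, 15B52}
\keywords{Conjugate kernel, heavy tails, method of moments, traffic distribution, hypertrees}

\begin{abstract}
Guionnet and Piccolo computed the limiting moments of $YY^\top$, where $Y=m^{-1/2}f(WX)$, for heavy-tailed or sparse weights $W$, light-tailed data $X$, and a smooth odd function $f$. They deduced a global law for two classes of such models. We give a short, self-contained proof of these results. The binomial formula replaces their cumulant expansion, and a contraction reduces the combinatorics to the double trees of Wigner's theorem. The limiting moments appear in Marchenko--Pastur form. We show that the $k$th moment is at most $(Ck)^k$, so the global law holds without the restriction to two classes.
\end{abstract}

\maketitle
{\hypersetup{linkcolor=black}\tableofcontents}

\section{Introduction}

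The conjugate kernel of a two-layer neural network is the Gram matrix of the features $f(WX)$, where $W$ holds the weights, $X$ holds the data, and $f$ acts on each entry. For light-tailed random weights, its limiting spectrum depends on the laws of the entries only through their variances~\cite{PW,BP}. Guionnet and Piccolo~\cite{GP} treated heavy-tailed and sparse weights. Two rows of $W$ may then have entries of order one in the same position. The corresponding features are strongly correlated, and the limit is no longer universal.

The proof in~\cite{GP} takes more than thirty pages, most of which classify the graphs and partitions that survive a cumulant expansion. Our purpose is to prove the same theorems without this expansion or this classification. The argument also removes one hypothesis from the global law.

\subsection{Model and main results}

Let $W\in\R^{p\times n}$ and $X\in\R^{n\times m}$ be independent matrices with i.i.d.\ entries of laws $\nu_w$ and $\nu_x$. Only $\nu_w$ depends on $n$. We write $W_i$ for the rows of $W$ and $X_j$ for the columns of $X$, and set
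\[
Y_{ij}=\frac1{\sqrt m}f(W_i\cdot X_j),\qquad M=YY^\top,\qquad \hat\mu_M=\frac1p\sum_{i=1}^p\delta_{\lambda_i(M)}.
\]

\begin{hyp}[Weights and data]\label{hyp1}
\leavevmode
\begin{enumerate}
\item[(a)] The law $\nu_w$ is symmetric, and the functions
\[
\Phi_n(\lambda)\coloneqq n\,\E[\cos(\lambda W_{11})-1]
\]
converge, uniformly on compact sets, to a function $\Phi\colon\R\to\R$.
\item[(b)] The law $\nu_x$ is symmetric, with variance $\sigma_x^2$ and all moments finite.
\end{enumerate}
\end{hyp}

In~\cite{GP} it is assumed that $n\log\E e^{\ii\lambda W_{11}}\to\Phi(\lambda)$ uniformly on $\R$. This implies (a) with the same $\Phi$, since $\Phi$ is then continuous and $n(e^{y/n}-1)\to y$ uniformly for bounded $y$. The main examples are rescaled $\alpha$-stable weights, with $\Phi(\lambda)=-\sigma^\alpha|\lambda|^\alpha$, and sparse weights, with $\Phi$ bounded.

\begin{hyp}[Activation]\label{hyp2}
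The function $f\colon\R\to\R$ is odd and smooth, and $f$ and all its derivatives are integrable.
\end{hyp}

\begin{hyp}[Dimensions]\label{hyp3}
As $n\to\infty$, we have $n/m\to\phi$ and $n/p\to\psi$, with $\phi,\psi\in(0,\infty)$.
\end{hyp}

Let $\cP(k)$ be the set of partitions of $[k]=\{1,\dots,k\}$, let $\NC(k)$ be the set of noncrossing ones, and let $|\sigma|$ be the number of blocks of a partition $\sigma$.

\begin{thm}[Convergence of matrix moments]\label{thm:moments}
Under Assumptions~\ref{hyp1}--\ref{hyp3}, for each $k\ge1$ the variable $\frac1p\tr M^k$ converges in $L^1$, and hence in expectation and in probability, to
\begin{equation}\label{eq:mk}
m_k=\sum_{\sigma\in\NC(k)}\Big(\frac\phi\psi\Big)^{|\sigma|-1}\prod_{U\in\sigma}s_{|U|}.
\end{equation}
The numbers $s_r$ depend only on $\psi,f,\Phi,\nu_x$ and are given explicitly by~\eqref{eq:sr}.
\end{thm}

\begin{thm}[Global law]\label{thm:law}
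Under Assumptions~\ref{hyp1}--\ref{hyp3}, exactly one probability measure $\mu$ on $\R$ has moments $(m_k)_{k\ge1}$. It is carried by $[0,\infty)$, and almost surely $\hat\mu_M\to\mu$ weakly.
\end{thm}

These statements contain Theorems~1.4 and~1.6 of~\cite{GP}. The latter is proved there under the further hypothesis that $\Phi$ is bounded, or that $\Phi(\lambda)=-\sigma^\alpha|\lambda|^\alpha$ and $\nu_x$ is Gaussian. Theorem~\ref{thm:law} also covers, for example, stable weights with non-Gaussian data.

\subsection{Related work}

The moment method for conjugate kernels was introduced by Pennington and Worah~\cite{PW} for Gaussian entries and developed by Benigni and P\'ech\'e~\cite{BP} for light-tailed ones. Louart, Liao and Couillet~\cite{LLC} and Fan and Wang~\cite{FW} treat the kernel as a sample covariance matrix and use concentration of quadratic forms. Formula~\eqref{eq:mk} shows that the sample covariance structure persists for heavy-tailed weights; see Remark~\ref{rmk:pop}.

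For matrices with independent heavy-tailed or sparse entries, global laws were proved by Zakharevich~\cite{Z} and by Ben Arous and Guionnet~\cite{BAG}. The limiting moments in~\cite{Z} are sums over closed walks on trees, and we count such walks in Section~\ref{sec:law}. Acyclic hypergraphs on quotients of a cycle, and the way a closed walk splits along them, appear in the work of Benaych-Georges and Cabanal-Duvillard~\cite[Section~5.3]{BGCD} on sums of rank-one matrices.

The closest work is~\cite{GP}, which has the only earlier proof of these theorems that we know. We take from it the use of Male's injective traces~\cite{Male}, the Fourier representation of these traces, and the idea of cancelling terms by changing signs of Fourier variables. Inequality~\eqref{eq:key} below is a form of the main estimate of~\cite[Section~3]{GP}, where overlapping sets of rows are also merged. The concentration step is standard~\cite{GL,BCC} and is used in~\cite{GP} too. No result of~\cite{GP} is used in our proofs.

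\subsection{Outline of proofs}

A \emph{test graph} is a finite connected bipartite multigraph $G=(I\sqcup J,E)$ with $E\neq\emptyset$. Vertices in $I$ are \emph{rows} and vertices in $J$ are \emph{columns}. An edge $e$ joins $i(e)\in I$ to $j(e)\in J$, and parallel edges are distinct elements of $E$. The \emph{mean injective trace}~\cite{Male} of $G$ is
\begin{equation}\label{eq:tau}
\tau_n^0[G]=\frac1p\sum_{\alpha\colon I\hookrightarrow[p]}\ \sum_{\beta\colon J\hookrightarrow[m]}\E\prod_{e\in E}Y_{\alpha(i(e)),\beta(j(e))},
\end{equation}
where both sums are over injections. We first recover~\cite[Theorem~1.8]{GP}.

\begin{thm}[Convergence in traffic distribution]\label{thm:traffic}
Under Assumptions~\ref{hyp1}--\ref{hyp3}, $\tau_n^0[G]$ converges for every test graph $G$. The limit is given in Proposition~\ref{prop:traffic}.
\end{thm}

Four observations shorten the argument.
\begin{enumerate}
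\item In Fourier variables, $\tau_n^0[G]$ is the integral of a power $(a+b)^n$ with $b=O(n^{-2})$. Finitely many terms of the binomial formula suffice. They are indexed by families of sets of rows.
\item We change signs on a whole cluster of overlapping sets at once. A term then vanishes unless contracting the clusters leaves only even multiplicities, and Wigner's count shows that the contracted graph must be a double tree. For quotients of a cycle, this gives~\eqref{eq:mk} as in the proof of the Marchenko--Pastur theorem.
\item By oddness, each factor $\Phi$ outside the exponential in the limit can be replaced by a mixed second difference of $\Phi$. Cauchy--Schwarz bounds this difference uniformly in its base point. Carleman's condition follows for all $\Phi$ and $\nu_x$ together.
\item Convergence of the moments in probability follows from the global law, so no variance has to be computed.
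\end{enumerate}

\subsection{Overview}

Section~\ref{sec:traffic} proves Theorem~\ref{thm:traffic}, and Section~\ref{sec:moments} computes the limits of the expected moments. Section~\ref{sec:law} completes the proofs of Theorems~\ref{thm:moments} and~\ref{thm:law}. Section~\ref{sec:compare}, on which nothing else depends, translates our formulas into those of~\cite{GP} and corrects one count made there. Assumptions~\ref{hyp1}--\ref{hyp3} are in force throughout.

\section{Convergence in traffic distribution}\label{sec:traffic}

We fix a test graph $G=(I\sqcup J,E)$. In this section, constants may depend on $G$, but not on $n$ or on the Fourier variables.

\subsection{Preliminaries}

By Assumption~\ref{hyp1}, there is $K\ge1$ such that $|\Phi_n|\le K$ on $[-1,1]$ for all $n$. For integers $N\ge1$ we have $1-\cos(Ny)\le N^2(1-\cos y)$. Taking $N=\lfloor|\lambda|\rfloor+1$ gives
\begin{equation}\label{eq:quad}
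-K(1+|\lambda|)^2\le\Phi_n(\lambda)\le0\qquad(\lambda\in\R),
\end{equation}
and the same bounds hold for $\Phi$.

By Assumption~\ref{hyp2}, the Fourier transform $\hat f$ is odd and decays faster than every power. Thus
\[
f(y)=\int_\R e^{\ii ty}\,\eta(\dd t),\qquad \eta(\dd t)\coloneqq\frac1{2\pi}\hat f(t)\,\dd t,
\]
and $|\eta|$ has finite moments of all orders. Let $\eta_E=\eta^{\otimes E}$ be the product measure on $\R^E$. Changing the signs of the coordinates $t_e$, $e\in E_0$, multiplies $\eta_E$ by $(-1)^{|E_0|}$. This gives the \emph{sign rule}: an integrable function that is invariant under such a change, for some $E_0\subset E$ of odd size, has integral zero against $\eta_E$.

\subsection{The limiting injective trace}

\begin{defn}[Clusters and hyperforests]
A \emph{family} is a sequence $\cA=(A_1,\dots,A_q)$, $q\ge0$, of subsets of $I$, each with at least two elements. Its \emph{incidence graph} has vertex set $I\sqcup[q]$, with an edge between $i$ and $l$ when $i\in A_l$. The connected components of this graph partition $I$ into \emph{clusters}. The graph $G/\cA$ is obtained from $G$ by merging the rows of each cluster and keeping all edges.

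We call $\cA$ a \emph{hyperforest} if its incidence graph is a forest, and a \emph{hypertree} if it is a tree. The sets $A_l$ are then distinct, and in sums over hyperforests or hypertrees we disregard their order. The empty family is a hyperforest, and it is a hypertree when $|I|=1$.

A \emph{double tree} is a tree in which each edge has been replaced by two parallel edges.
\end{defn}

\begin{defn}[Weights]
Let $(x_j)_{j\in J}$ be i.i.d.\ with law $\nu_x$, independent of $W$. For $t\in\R^E$, $i\in I$ and $A\subset I$, put
\[
S_i(t)=\sum_{e\colon i(e)=i}t_e\,x_{j(e)},\qquad z_A(t)=\E\prod_{i\in A}\Phi(S_i(t)),\qquad z_i=z_{\{i\}}.
\]
The \emph{weight} of a family $\cA$ is
\begin{equation}\label{eq:w}
w(G,\cA)=\int_{\R^E}e^{\sum_{i\in I}z_i}\prod_{l=1}^qz_{A_l}\,\dd\eta_E.
\end{equation}
\end{defn}

Define $z_A^n$ in the same way, with $\Phi_n$ in place of $\Phi$. By~\eqref{eq:quad}, the moment assumption on $\nu_x$ and dominated convergence,
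\begin{equation}\label{eq:z}
z_i^n\le0,\qquad |z_A^n(t)|\le C(1+|t|)^{2|A|},\qquad z_A^n(t)\to z_A(t),
\end{equation}
where $|t|=\max_e|t_e|$. In particular, the integral~\eqref{eq:w} converges absolutely.

\begin{prop}\label{prop:traffic}
We have
\begin{equation}\label{eq:traffic}
\lim_{n\to\infty}\tau_n^0[G]=\phi^{|E|/2-|J|}\,\psi^{1-|I|}\sum_{\cA}w(G,\cA),
\end{equation}
where the sum is over the hyperforests $\cA$ such that $G/\cA$ is a double tree.
\end{prop}

\subsection{Proof of convergence of the injective trace}

\begin{proof}[Proof of Proposition~\ref{prop:traffic}]
Put $\rho=|I|+|J|-1-|E|/2$.

\emph{Step 1: Fourier representation.} The sum~\eqref{eq:tau} has $(1+o(1))p^{|I|}m^{|J|}$ terms, all equal. To compute one of them, regard $I$ and $J$ as subsets of $[p]$ and $[m]$. The variable $\sum_et_e\,W_{i(e)}\cdot X_{j(e)}$ is a sum of $n$ independent copies of $\sum_iW_{i1}S_i(t)$. Fubini's theorem therefore gives
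\begin{equation}\label{eq:fourier}
\tau_n^0[G]=(1+o(1))\,\phi^{|E|/2-|J|}\,\psi^{1-|I|}\;n^\rho\int\Lambda^n\,\dd\eta_E,
\end{equation}
where, integrating over $W$ first,
\[
\Lambda(t)\coloneqq\E\,e^{\ii\sum_iW_{i1}S_i(t)}=\E\prod_{i\in I}\Big(1+\frac{\Phi_n(S_i(t))}n\Big)\in[-1,1].
\]

\emph{Step 2: the binomial formula.} Expanding the product, we get $\Lambda=a+b$ with
\[
a=1+\frac1n\sum_{i\in I}z_i^n,\qquad b=\sum_{A\subset I,\ |A|\ge2}n^{-|A|}z_A^n.
\]
Fix an integer $L>\max(\rho,0)$ and let $Q_n=\{|t|\le n^{1/3}\}$. By Markov's inequality, the complement of $Q_n$ contributes $O(n^{-L})$ to $\int\Lambda^n\,\dd\eta_E$. For large $n$, \eqref{eq:z} gives $0\le a\le1$ on $Q_n$. Taylor's formula for $y\mapsto y^n$ on $[-1,1]$ then shows that, on $Q_n$,
\[
\Big|\Lambda^n-\sum_{q<L}\binom nq a^{n-q}b^q\Big|\le\binom nL|b|^L\le Cn^{-L}(1+|t|)^{2|I|L}.
\]
We integrate and expand $b^q$. With $d(\cA)=\sum_l(|A_l|-1)$, the result is the finite sum
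\begin{equation}\label{eq:expansion}
n^\rho\int\Lambda^n\,\dd\eta_E=\sum_{q<L}n^{-q}\binom nq\sum_{\cA=(A_1,\dots,A_q)}n^{\rho-d(\cA)}\,w_n(\cA)+o(1),
\end{equation}
where
\[
w_n(\cA)=\int_{Q_n}a^{n-q}\prod_{l=1}^qz^n_{A_l}\,\dd\eta_E.
\]
By~\eqref{eq:z} and dominated convergence, $w_n(\cA)\to w(G,\cA)$.

\emph{Step 3: contraction.} Let $U$ be a cluster of $\cA$ and $j$ a column. Change the sign of $t_e$ for every edge $e$ between $U$ and $j$. If $A\cap U=\emptyset$, this does not affect $z_A^n$. If $A\subset U$, it amounts to replacing $x_j$ by $-x_j$ in the definition of $z_A^n$, which again has no effect. Every $A_l$ and every singleton is of one of these two kinds, so the integrand of $w_n(\cA)$ is invariant, as is $Q_n$. By the sign rule, $w_n(\cA)=0$ unless all edge multiplicities in $G/\cA$ are even.

Suppose they are even, and let $c$ be the number of clusters. The incidence graph has $|I|+q$ vertices, $d(\cA)+q$ edges and $c$ components. Hence $d(\cA)\ge|I|-c$, with equality exactly when $\cA$ is a hyperforest. The connected graph $G/\cA$ has $c+|J|$ vertices and at most $|E|/2$ pairs of adjacent vertices. Hence $c+|J|-1\le|E|/2$, with equality exactly when $G/\cA$ is a double tree. Together,
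\begin{equation}\label{eq:key}
d(\cA)\ \ge\ |I|-c\ \ge\ \rho.
\end{equation}

Thus no term of~\eqref{eq:expansion} diverges, and only hyperforests for which $G/\cA$ is a double tree contribute to the limit. Such a hyperforest has $q\le d(\cA)=\rho<L$ members, so it occurs in~\eqref{eq:expansion}, once for each of its $q!$ orderings. Since $n^{-q}\binom nq\to1/q!$, it contributes $w(G,\cA)$. Now~\eqref{eq:traffic} follows from~\eqref{eq:fourier}.
\end{proof}

\section{Convergence of matrix moments}\label{sec:moments}

Let $\Gamma_k$ be the cycle with consecutive vertices $i_1,j_1,i_2,j_2,\dots,i_k,j_k$, where the $i_u$ are rows, the $j_u$ are columns, and indices are taken modulo $k$. For $k=1$ it is a double edge. Given $\kappa,\pi\in\cP(k)$, let $\Gamma_k^{\kappa,\pi}$ be the test graph obtained by merging rows according to $\kappa$ and columns according to $\pi$, keeping all edges. We write $\Gamma_k^\kappa$ when no columns are merged. The numbers in Theorem~\ref{thm:moments} are
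\begin{equation}\label{eq:sr}
s_r=\sum_{\kappa\in\cP(r)}\psi^{1-|\kappa|}\sum_{\cT}w(\Gamma_r^\kappa,\cT),
\end{equation}
where $\cT$ runs over the hypertrees on the rows of $\Gamma_r^\kappa$.

\subsection{Preliminaries on set partitions}

The following fact is classical; the partition $\pi$ in it is the Kreweras complement of $\sigma$, see~\cite[Lecture~9]{NS}. We include a proof.

\begin{lem}\label{lem:nc}
Let $\sigma\in\cP(k)$. The graph $\Gamma_k^{\sigma,\pi}$ is a double tree for exactly one $\pi\in\cP(k)$ if $\sigma$ is noncrossing, and for no $\pi$ otherwise. This $\pi$ has $k+1-|\sigma|$ blocks. If we merge the columns of $\Gamma_k$ according to $\pi$, then for each $U\in\sigma$ the edges at the rows $i_u$, $u\in U$, form a copy of $\Gamma_{|U|}$.
\end{lem}

\begin{proof}
Take any $U\in\sigma$ and let $r=|U|$. Deleting the rows $i_u$, $u\in U$, cuts $\Gamma_k$ into $r$ arcs, each beginning and ending at a column. Suppose that $\Gamma_k^{\sigma,\pi}$ is a double tree. The vertex $U$ has degree $2r$, so deleting it leaves $r$ branches, each containing exactly one neighbour of $U$. The images of the $r$ arcs are connected and cover the branches, so each branch is the image of exactly one arc. Consequently:
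\begin{enumerate}
\item[(i)] no block of $\sigma$ or $\pi$ meets two arcs;
\item[(ii)] $\pi$ identifies the two ends of each arc, turning it into a single column or a shorter cycle;
\item[(iii)] the quotient of each of these shorter cycles is a double tree.
\end{enumerate}
Conversely, (i)--(iii) imply that $\Gamma_k^{\sigma,\pi}$ is a double tree. Now $\sigma$ is noncrossing if and only if none of its blocks meets two arcs and its restriction to each arc is noncrossing. The first assertion follows by induction on $k$. The second holds because a double tree with $2k$ edges has $k+1$ vertices. The third follows from (i) and (ii).
\end{proof}

\subsection{Convergence of matrix moments in expectation}

\begin{prop}\label{prop:mean}
For every $k\ge1$, $\E[\frac1p\tr M^k]$ converges to the number $m_k$ in~\eqref{eq:mk}.
\end{prop}

\begin{proof}
Expanding the trace and grouping terms according to which indices coincide gives $\E[\frac1p\tr M^k]=\sum_{\kappa,\pi\in\cP(k)}\tau_n^0[\Gamma_k^{\kappa,\pi}]$. By Proposition~\ref{prop:traffic}, this converges to
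\[
\sum_{(\kappa,\pi,\cA)}\phi^{k-|\pi|}\,\psi^{1-|\kappa|}\,w(\Gamma_k^{\kappa,\pi},\cA),
\]
where $\cA$ is a hyperforest on the blocks of $\kappa$ and $\Gamma_k^{\kappa,\pi}/\cA$ is a double tree.

The clusters of $\cA$ define a partition $\sigma$ of $[k]$, coarser than $\kappa$, and $\Gamma_k^{\kappa,\pi}/\cA=\Gamma_k^{\sigma,\pi}$. By Lemma~\ref{lem:nc}, choosing $(\kappa,\pi,\cA)$ amounts to choosing $\sigma\in\NC(k)$, which determines $\pi$, and then, for each $U\in\sigma$, a partition $\kappa_U$ of $U$ and a hypertree $\cT_U$ on its blocks. By the same lemma, the edges at the rows of the cluster $U$ form a copy of $\Gamma_{|U|}^{\kappa_U}$. For $A$ inside this cluster, $z_A$ involves only these edges. So the integral~\eqref{eq:w} factorizes over the clusters, and since $k-|\pi|=|\sigma|-1$,
\[
\phi^{k-|\pi|}\,\psi^{1-|\kappa|}\,w(\Gamma_k^{\kappa,\pi},\cA)=\Big(\frac\phi\psi\Big)^{|\sigma|-1}\prod_{U\in\sigma}\psi^{1-|\kappa_U|}\,w(\Gamma_{|U|}^{\kappa_U},\cT_U).
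\]
Summing over all choices gives~\eqref{eq:mk}.
\end{proof}

\begin{rmk}\label{rmk:pop}
Let $\Sigma=\E[M\mid W]$, the covariance matrix of $f(WX_1)$ given $W$. Then $\E[\frac1p\tr\Sigma^r]=(1+o(1))\sum_\kappa\tau_n^0[\Gamma_r^\kappa]$. This tends to $s_r$, because $\Gamma_r^\kappa/\cA$ is a double tree exactly when $\cA$ has one cluster. Thus~\eqref{eq:mk} is the usual formula~\cite{Yin} for the moments of a sample covariance matrix with population covariance $\Sigma$ and aspect ratio $p/m\to\phi/\psi$.
\end{rmk}

\section{Almost sure weak convergence of the empirical spectral measure}\label{sec:law}

We first bound the limiting moments. From now on, constants depend only on $\phi,\psi,f,K$ and $\sigma_x$.

\begin{lem}\label{lem:growth}
There is a constant $C$ such that $|s_k|\le(Ck)^k$ and $m_k\le(Ck)^k$ for all $k\ge1$.
\end{lem}

\begin{proof}
Consider a term $w(\Gamma_r^\kappa,\cT)$ of~\eqref{eq:sr}. Every column of $\Gamma_r^\kappa$ has degree two. Call it a \emph{move} if its two edges end at different rows, and say that a set of rows \emph{contains} the move if it contains both of these rows. For every set of rows $A$,
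\begin{equation}\label{eq:even}
\text{$z_A$ is even in $t_e$ whenever $e$ is an edge of a move not contained in $A$.}
\end{equation}
Indeed, either $t_e$ does not occur in $z_A$, or the symmetric variable $x_{j(e)}$ occurs there only through the product $t_ex_{j(e)}$. By the sign rule, the weight vanishes unless every move is contained in a member of $\cT$. We then call $\cT$ \emph{covering}. The member is unique, since two members of a hypertree share at most one row.

Let $\cT$ be covering. Go once around the cycle, starting at $i_1$. For each move $j_u$, contained in $A\in\cT$, record the two steps $i_u\to A\to i_{u+1}$. This gives a closed walk on the incidence tree of $\cT$ that visits every row. All leaves of that tree are rows, so the walk crosses each edge of the tree at least twice. A single move crosses a given edge at most once. Therefore
\begin{equation}\label{eq:two}
\text{if $i\in A\in\cT$, then $i$ is adjacent to at least two moves contained in $A$.}
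\end{equation}

\emph{Step 1: there are at most $(8r)^r$ pairs $(\kappa,\cT)$ with $\cT$ covering.} Label the vertices of the incidence tree $0,1,2,\dots$ in order of first visit. The positions of the moves and the labelled walk determine $(\kappa,\cT)$. There are at most $2^r$ choices for the positions. If there are $q\le r$ moves, the walk has $2q$ steps and the tree has at most $q$ edges. Exactly $q$ steps go towards the vertex $0$, and their targets are determined by the past of the walk. Each of the other $q$ steps ends at a label in $[q]$. So there are at most $\binom{2q}qq^q\le(4r)^r$ labelled walks.

\emph{Step 2: each weight is at most $C^r$ in absolute value.} For each pair $(i,A)$ with $i\in A\in\cT$, use~\eqref{eq:two} to mark two edges $e,e'$ of $\Gamma_r^\kappa$ that join $i$ to moves contained in $A$. A marked edge determines its pair $(i,A)$, so no edge is marked twice, and $\sum_{A\in\cT}|A|\le r$.

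By the sign rule, the integral~\eqref{eq:w} is unchanged if we replace the integrand by its odd part in each marked variable. Let $e,e'$ be the edges marked for $(i,A)$. By~\eqref{eq:even}, every factor of the integrand other than $z_A$ is even in $t_e$ and in $t_{e'}$. Within $z_A$, these variables occur only in $\Phi(S_i)$. Write $S_i=h+y+y'$, where $y=t_ex_{j(e)}$ and $y'=t_{e'}x_{j(e')}$. The effect of taking odd parts is thus to replace, for each pair $(i,A)$, the factor $\Phi(S_i)$ inside $z_A$ by
\[
D=\frac14\sum_{\varepsilon,\varepsilon'=\pm1}\varepsilon\varepsilon'\,\Phi(h+\varepsilon y+\varepsilon'y')
=-\lim_{n\to\infty}n\int\cos(h\xi)\sin(y\xi)\sin(y'\xi)\,\nu_w(\dd\xi).
\]
By Cauchy--Schwarz, the inequality $\sin^2\le2(1-\cos)$, and~\eqref{eq:quad},
\[
|D|\le2\sqrt{|\Phi(y)\Phi(y')|}\le2K(1+|t_e|)(1+|t_{e'}|)(1+|x_{j(e)}|)(1+|x_{j(e')}|).
\]
Multiply these bounds over $i\in A$. Each $x_j$ occurs at most twice, because columns have degree two, and $\E(1+|x_j|)^l\le(1+\sigma_x)^l$ for $l\le2$. By independence, the modified $z_A$ is at most
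\[
\big(2K(1+\sigma_x)^2\big)^{|A|}\prod_{e\text{ marked for }A}(1+|t_e|)
\]
in absolute value. Since $e^{\sum_iz_i}\le1$, we conclude that
\[
|w(\Gamma_r^\kappa,\cT)|\le\big(2K(1+\sigma_x)^2\big)^r\Big(\int_\R(1+|t|)\,|\eta|(\dd t)\Big)^{2r}.
\]

The two steps and $\psi^{1-|\kappa|}\le\max(1,\psi^{-1})^r$ give $|s_r|\le(Cr)^r$. As $|\NC(k)|\le4^k$, formula~\eqref{eq:mk} gives $m_k\le4^k\max(1,\phi/\psi)^k(Ck)^k$. It remains to enlarge $C$.
\end{proof}

We conclude with three textbook facts.
\begin{itemize}
\item \emph{Method of moments}~\cite[Lemmas~B.1 and~B.3]{BS}. Suppose the moments of a sequence of probability measures on $\R$ converge to finite limits $m_k$ with $\sum_km_{2k}^{-1/(2k)}=\infty$. Then exactly one probability measure has the moments $m_k$, and the sequence converges weakly to it.
\item \emph{Rank inequality}~\cite[Theorem~A.44]{BS}. For real $p\times m$ matrices $A$ and $B$, the empirical spectral distribution functions of $AA^\top$ and $BB^\top$ differ by at most $\operatorname{rank}(A-B)/p$.
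\item \emph{Bounded differences}~\cite[Lemma~1.2]{McD}. If a function $F$ of $N$ independent variables changes by at most $\delta$ when any one of them is changed, then $\mathbb P(|F-\E F|\ge\varepsilon)\le2\exp(-2\varepsilon^2/(N\delta^2))$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
By Proposition~\ref{prop:mean} and Lemma~\ref{lem:growth}, the method of moments applies to $\E\hat\mu_M$. So $\mu$ exists, is unique, and is the weak limit of $\E\hat\mu_M$. It is carried by $[0,\infty)$ because $M\ge0$.

Fix $x\in\R$, and view $F=\hat\mu_M((-\infty,x])$ as a function of the $p+m$ independent vectors $W_i$ and $X_j$. Changing one of them changes only one row or one column of $Y$, and so changes $F$ by at most $1/p$. Hence
\[
\mathbb P(|F-\E F|\ge\varepsilon)\le2\exp\Big(-\frac{2\varepsilon^2p^2}{p+m}\Big),
\]
which is summable in $n$. By the Borel--Cantelli lemma, $F\to\mu((-\infty,x])$ almost surely whenever $\mu(\{x\})=0$. Applying this to a countable dense set of such $x$ proves the theorem.
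\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
Let $R>0$. By Theorem~\ref{thm:law} and bounded convergence, $\int\min(x,R)^k\,\dd\hat\mu_M$ tends to $\int\min(x,R)^k\,\dd\mu$ in $L^1$. For $x\ge0$ we have $0\le x^k-\min(x,R)^k\le x^{k+1}/R$. Proposition~\ref{prop:mean} therefore gives
\[
\limsup_{n\to\infty}\E\Big|\frac1p\tr M^k-m_k\Big|\le\frac{2m_{k+1}}R,
\]
and we let $R\to\infty$.
\end{proof}

\section{Comparison with the earlier formulas}\label{sec:compare}

For readers of~\cite{GP}, we match our limits with theirs term by term. Their coefficient $C_{(W_l)_l}(f)$ is $w(B,(W_l)_l)$, where $B$ consists of the edges at the rows of $\bigcup_lW_l$. Their $C_{2r}(f)$ is $w(B,\emptyset)$, where $B$ is the double tree with one row and $r$ columns.

\smallskip
\emph{Admissible decompositions.} Let $|\kappa|\ge2$, and let $H$ be the multigraph whose vertices are the rows of $\Gamma_r^\kappa$ and whose edges are the moves. The covering hypertrees are obtained by grouping the $2$-connected components of $H$ into connected unions and taking the vertex sets of these unions.

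Indeed, let $\cT$ be covering. A simple cycle of $H$ lifts to a closed walk on the incidence tree that visits each of its rows once, and so enters and leaves it by the same edge. All moves of the cycle therefore lie in one member of $\cT$. Moreover, the moves in a member $A$ form a closed walk through all of $A$, since a walk on a tree returns to a vertex along the edge by which it left. Conversely, for a connected graph the number of vertices minus one is additive over $2$-connected components. So every grouping has one cluster and $d(\cT)=|\kappa|-1$, and is a hypertree.

These hypertrees are the admissible decompositions of~\cite[Definition~2.9]{GP}. Condition~(e) there is the covering property, which makes the incidence graph connected. Condition~(f) says that this graph has no cycle. The other conditions hold for the groupings just described.

\smallskip
\emph{Injective traces.} If a row of $G$ has odd degree, all weights vanish by the sign rule, since $\Phi$ is even. Otherwise, suppose that $G/\cA$ is a double tree. The edges at the rows of a cluster form a subgraph in which each column has degree two. These subgraphs are glued at columns in the pattern of a tree, so each is connected because $G$ is. By Euler's theorem each is some $\Gamma_r^\kappa$, which no column disconnects. Thus $G$ is admissible in the sense of~\cite[Definition~2.7]{GP}, with these subgraphs as its blocks. Conversely, merging the rows of each block of an admissible graph gives a double tree. The sum in~\eqref{eq:traffic} is therefore a product, over the blocks, of sums over covering hypertrees. This is the formula of~\cite[Proposition~2.14]{GP}.

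\smallskip
\emph{Moments.} The Kreweras map $\sigma\mapsto\pi$ is a bijection of $\NC(k)$, and the blocks of $\sigma$ are the sets called $W_i^\pi$ in~\cite{GP}. Also $s_1=C_2(f)$. Substituting~\eqref{eq:sr} into~\eqref{eq:mk} now gives the formula of~\cite[Proposition~4.10]{GP}, in which the ``finest partition'' attached to $\kappa$ is to be read as the list of $2$-connected components of $H$.

This reading is the one required by their Proposition~2.14. The expression $|c(\kappa)|+1-|b(\kappa)|$ given in~\cite{GP} for the number of these pieces can be too small. For $\kappa=\{\{1,3,5,7\},\{2,6\},\{4,8\}\}$ it equals one, whereas $H$ has two $2$-connected components.

\end{document}
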